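# Online Scheduling with Changing Weights Needs Nearly Quadratic Memory for $\mathrm{poly}(n)\sqrt T$ Regret

Claude

*Autonomous unpublished manuscript*

We study how much memory is needed to learn a good order of $n$ jobs online. When the loss is the sum of waiting times, $O(n)$ space is known to suffice. We prove that this fails for the weighted sum if both weights and processing times change between trials. For fixed $\varepsilon>0$, large $n$ and any $T\le n^{(\log n)^{1/6}}$, every randomized algorithm with $n^{2-\varepsilon}$ bits of memory has expected regret at least $T/(3n)$ on some sequence fixed in advance, whatever its running time. Hence regret $\mathrm{poly}(n)\sqrt T$ requires $n^{2-o(1)}$ bits, and the exponent 2 is tight if running time is unrestricted. We obtain a similar bound for online linear optimization over certain decision sets of polynomial size.

## 1. Introduction

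A permutation of $n$ objects can be written in about $n\log n$ bits. We ask whether a comparable amount of memory is enough to learn a good one.

Let $S_n$ be the set of permutations of $n$ jobs. We read $\sigma(i)$ as the priority of job $i$, so that $i$ *precedes* $j$ if $\sigma(i)>\sigma(j)$. In the *weighted scheduling problem*, each trial $t=1,\dots,T$ proceeds as follows.

1. The player chooses a schedule $\sigma_t\in S_n$.
2. The adversary reveals processing times $\boldsymbol\ell_t\in[0,1]^n$ and weights $\boldsymbol w_t\in[0,1]^n$.
3. The player pays $\mathrm{loss}_t(\sigma_t)$, where $\mathrm{loss}_t(\sigma)=\sum_{j}w_{t,j}\sum_{i:\,\sigma(i)\ge\sigma(j)}\ell_{t,i}$.

The regret is
$$\sum_{t=1}^T\mathrm{loss}_t(\sigma_t)-\min_{\sigma\in S_n}\sum_{t=1}^T\mathrm{loss}_t(\sigma).$$

The loss is the weighted sum of waiting times. For instance, $\sigma=(2,3,1)$ runs jobs $2,1,3$ in this order and pays $w_2\ell_2+w_1(\ell_2+\ell_1)+w_3(\ell_2+\ell_1+\ell_3)$.

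If all weights are 1, the loss is $\boldsymbol\sigma\cdot\boldsymbol\ell_t$. This is online prediction over the permutahedron, introduced by Yasutake, Hatano, Kijima, Takimoto and Takeda [17]. They obtained regret $O(n^2\sqrt{T\log n})$ in $O(n)$ space, whereas the more general algorithm PermELearn [6] stores an $n\times n$ matrix. Ailon [1] later sharpened the regret and running time. For the weighted problem, the obvious method again stores an $n\times n$ matrix, namely $\sum_t\boldsymbol\ell_t\boldsymbol w_t^{\top}$, although each trial reveals only $2n$ numbers.

We show that here the space cannot be reduced substantially. Fix $\varepsilon>0$ and let $n$ be large. With $n^{2-\varepsilon}$ bits, the expected regret can be forced to be at least $T/(3n)$ for any $T\le n^{(\log n)^{1/6}}$ (Theorem 4). Since this range of $T$ is superpolynomial, every bound of the form $\mathrm{poly}(n)\,T^{1-c}$ with constant $c>0$ is ruled out. The adversary is *oblivious*, that is, it fixes the sequence in advance. No complexity assumption is used. The result also holds, with $T/(3n^2)$ in place of $T/(3n)$, for online rank aggregation [18].

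The closest earlier work concerns prediction with $d$ experts and $S$ bits of memory. Srinivas, Woodruff, Xu and Zhou [15] proved a regret lower bound of order $\sqrt{dT/S}$ for large $T$. Peng and Zhang [11] obtained sublinear regret in sublinear space. Peng and Rubinstein [10] matched the lower bound up to logarithmic factors, even for polylogarithmic $S$. So, for experts and an oblivious adversary, small memory costs only a polynomial factor in regret. The stronger lower bounds in [10, 11] need an adversary that reacts to the player. Raz [12] proved that learning parities takes quadratic memory or exponentially many samples, but the loss there is not linear in any representation of polynomial dimension.

Our proof shows that the situation for experts does not carry over to combinatorial prediction. There are decision sets in $\{0,1\}^d$, of polynomial size, on which $d^{1-\varepsilon}$ bits give linear regret up to any prescribed polynomial horizon (Corollary 3). To our knowledge, no earlier lower bound for linear losses and an oblivious adversary excluded a general guarantee of $\mathrm{poly}(d)\sqrt T$ regret with such memory.

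We borrow several ideas. Adversaries with many time scales were used for switching costs by Dekel et al. [3]. Yamakawa and Zhandry [16] used list-recoverable codes to show that it takes many queries to find a codeword whose symbols pass random tests, and Göös et al. [4] proved a two-party communication version. Our main technical step (Lemma 2) is a version for polynomially many parties, each of which sees a noisy copy of the *entire* input.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ is the binary logarithm. For a finite set $U$, let $\mu_p$ be the distribution of a subset that contains each element independently with probability $p$. The symbol $\oplus$ denotes symmetric difference or bitwise XOR. We write $u$ for the singleton $\{u\}$ in set operations.

An *$S$-bit algorithm* keeps a state in $\{0,1\}^S$ between trials. Its prediction at trial $t$ is a function of $t$, the state and a random string. Its next state is a function of these and of everything revealed in trial $t$. The functions are arbitrary and may depend on $T$. The random string has unlimited length, may be reread, and is not counted as memory.

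Let $\pi$ be a distribution on subsets of $U$, and let $\pi_u$ be the probability that $u$ is included. Superadditivity of relative entropy with respect to a product measure, together with Pinsker's inequality, gives
$$\sum_Z\pi(Z)\ln\frac{\pi(Z)}{\mu_p(Z)}\ \ge\ 2\sum_{u\in U}(\pi_u-p)^2.\tag{1}$$

We also use the following explicit expanders.

**Theorem 1** (Guruswami, Umans and Vadhan [5]). *Fix $\alpha>0$. For all integers $h$ and $2\le Q\le2^h$, there is a map $\Gamma:\{0,1\}^h\times[D]\to[M]$ with $D=h^{O(1)}$ and $M\le D^2Q^{1+\alpha}$, computable in time $h^{O(1)}$, such that $|\Gamma(X\times[D])|\ge\frac34D|X|$ whenever $|X|\le Q$.*

## 3. Adversary

In this section we prove a memory lower bound for an auxiliary guessing problem. Section 4 transfers it to permutations.

### 3.1 Main Structure

Fix $\delta\in(0,1)$. Let $N$ be a sufficiently large power of 4, let $\lambda=\log N$, and let $J$ be an integer with $1\le J\le\lambda^{1/5}$. Put
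$$S=\lfloor N^{1-\delta}\rfloor,\qquad m=\lceil N^{\delta/8}\rceil,\qquad Q=\lceil N^{1-\delta/2}\rceil,$$
$$k=\lceil16\lambda/\log\lambda\rceil,\qquad L=Jk,\qquad p_j=\lambda^{-j-2}\quad(0\le j\le J),$$
$$h=\lceil L\log(2/p_J)\rceil+\lambda,\qquad a=\left\lceil\frac{3(h+3\lambda)}{\delta\lambda}\right\rceil .$$
Asymptotic notation refers to $N\to\infty$. It may depend on $\delta$ and is uniform in $J$. We have $h=O(J^2\lambda)$, so $a=O(\lambda^{2/5})$. Therefore, for large $N$,
$$L\le J\lambda\le\lambda^{6/5},\qquad h\le S,\qquad 2a^2+2a\le k/2,\qquad p_J^{-a}=N^{o(1)}.\tag{2}$$

Let $U=[L]\times[N]$, and call the sets $\{r\}\times[N]$ its *blocks*. A *codeword* is a set with one element in each block. Equivalently, it is a string of $L$ symbols of $\lambda$ bits each. In Section 3.2 we fix a family of codewords $c_x$, $x\in\{0,1\}^h$, which is known to the player.

In the *guessing problem*, the player names a string $x_t$ at trial $t$ and is then shown a set $H_t\subseteq U$. It succeeds if $c_{x_t}\subseteq H_t$. The sets are generated as in Fig. 1.

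**Fig. 1** MultiScale

> For $t=1,\dots,m^J$:
>
> 1. For each $j\in\{0,\dots,J\}$ such that $m^j$ divides $t-1$, draw a new independent set $G_j\sim\mu_{p_j}$.
> 2. Let $H_t=G_0\oplus G_1\oplus\dots\oplus G_J$.

The set $G_J$ is never redrawn, and all the sets are sparse. Hence a codeword inside $G_J$ succeeds at almost every trial. The player, however, sees each $G_j$ only through $m$ independent masks $G_{j-1}$, which are much denser than $G_j$. We will show that, with high probability, its codeword has fewer than $k$ elements in each of $G_1,\dots,G_J$ and none in $G_0$. Such a codeword fails, since it has $Jk$ elements.

### 3.2 Code

The first property below is a form of list recoverability. The third is needed only in Section 4.

**Lemma 1.** *There is a family of codewords $(c_x)_{x\in\{0,1\}^h}$ with the following properties.*

1. *For every $W\subseteq U$ with $|W|\le Q$, fewer than $Q$ strings $x$ satisfy $|c_x\cap W|\ge a$.*
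2. *A set $G\sim\mu_{p_J}$ contains some $c_x$ with probability at least $1-4/N$.*
3. *The $L\lambda$ bits of $c_x$ are computed from $x$ by a circuit with $\lambda^{O(1)}$ gates, each of which is an arbitrary Boolean function of at most $\lambda$ bits.*

*Proof.* We use Siegel's method [13] of obtaining independence from expansion. Take $\Gamma$ from Theorem 1 with $\alpha=\delta/4$. Then $D=\lambda^{O(1)}$ and $M\le N$. Choose a uniformly random table $R:[M]\to\{0,1\}^{L\lambda}$, and let
$$c_x=\bigoplus_{s\in[D]}R(\Gamma(x,s)).$$
Property 3 holds for every table, because each bit of a lookup in $R$ is a single gate.

Let $X$ be a nonempty set of at most $Q$ strings. Some element of $[M]$ equals $\Gamma(x,s)$ for exactly one pair $(x,s)\in X\times[D]$, since otherwise the image would have size at most $D|X|/2$. Hence any $Q$ of the linear forms that define the $c_x$ are linearly independent over $\mathbb F_2$. It follows that the codewords are uniform and $Q$-wise independent.

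For property 1, it suffices to consider $|W|=Q$. A uniform codeword meets $W$ in at least $a$ elements with probability at most
$$(Q/N)^a\le N^{-\delta a/3}\le2^{-h}N^{-3}.$$
There are at most $N^{2Q}$ choices of $W$ and $2^{hQ}$ choices of $Q$ strings. So property 1 fails with probability at most $N^{-Q}$.

For property 2, the Chernoff bound shows that $G$ has at least $p_JN/2$ elements in every block, except with probability $L\exp(-p_JN/8)\le1/N$. For such a $G$, the number of $x$ with $c_x\subseteq G$ is a sum of pairwise independent indicators. Its mean is at least $2^h(p_J/2)^L\ge N$, so by Chebyshev's inequality it is zero with probability at most $1/N$. The total failure probability over $R$ and $G$ is thus at most $2/N$. By Markov's inequality, at least half of all tables have property 2, and one of them also has property 1. □

### 3.3 Single Scale

The next lemma describes what can be learned during the lifetime of one set $G_j$.

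**Lemma 2.** *Let $j\in[J]$ and $m'\le m$. Let $G\sim\mu_{p_j}$ and $Y_1,\dots,Y_{m'}\sim\mu_{p_{j-1}}$ be independent. Suppose that $m'$ parties speak once each, in order. Party $i$ sees $G\oplus Y_i$ and the earlier messages, may use private coins, and announces $S$ bits. Let $\hat x\in\{0,1\}^h$ be a function of the last message. Then*
$$\Pr\big[\,|c_{\hat x}\cap G|\ge k\,\big]\le1/N.$$

The proof rests on two lemmas. The first says that, after noise is added, only a few elements noticeably affect the probability of a message. Its proof follows the entropic proof of Chang's inequality [7].

**Lemma 3.** *Let $0<\nu\le1/2$, $0<\eta\le1$ and $\phi:2^U\to[2^{-2S},1]$. Put $g(X)=\mathbb E_{Z\sim\mu_\nu}\,\phi(X\oplus Z)$. Then the following hold for every $X\subseteq U$.*

1. *For every $u\in U$, we have $\nu\le g(X\oplus u)/g(X)\le1/\nu$.*
2. *At most $4S/(\nu\eta)^2$ elements $u$ satisfy $|\ln g(X\oplus u)-\ln g(X)|>\eta$.*

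*Proof.* Define the distribution $\pi(Z)=\mu_\nu(Z)\phi(X\oplus Z)/g(X)$. Then
$$\frac{g(X\oplus u)}{g(X)}=\sum_Z\pi(Z)\frac{\mu_\nu(Z\oplus u)}{\mu_\nu(Z)}=1+(\pi_u-\nu)\left(\frac{1-\nu}{\nu}-\frac{\nu}{1-\nu}\right).$$
Each ratio in the middle sum lies in $[\nu,1/\nu]$, which proves the first claim.

If the logarithm of the left side exceeds $\eta$ in absolute value, then the left side differs from 1 by more than $\eta/2$. In that case $|\pi_u-\nu|>\nu\eta/2$. On the other hand, $\pi(Z)/\mu_\nu(Z)\le2^{2S}$, so (1) gives $\sum_u(\pi_u-\nu)^2\le S$. This proves the second claim. □

The second lemma is deterministic. It will let us delete most of a $k$-element subset from $G$ while the earlier messages keep almost the same probability. Walking along directions of small influence is an idea from Simon's work on sensitivity [14].

For $f:2^B\to\mathbb R$, write $\partial_uf(A)=f(A\cup u)-f(A\setminus u)$. Set
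$$\eta'=\frac1{mk},\qquad\eta=\frac{\eta'}{2k+1}.$$
We call $u\in B$ *active for $f$ at $A$* if $|\partial_uf(A)|>\eta$. The element $u$ need not belong to $A$.

**Lemma 4.** *Let $|B|=k$, $m'\le m$ and $f_1,\dots,f_{m'}:2^B\to\mathbb R$. There are $\tau\in[m']$ and $A\subseteq B$ such that*
$$\sum_{i<\tau}|f_i(B)-f_i(A)|\le1\tag{3}$$
*and one of the following holds.*

- *(a) $|A|<a$ and $\tau=m'$.*
- *(b) $|A|<a$, and at least $a$ elements are active for $f_\tau$ at some $A'\subseteq B$.*
- *(c) $|A|\le2a^2+2a$, and at least $a$ elements are each active at $A$ for some $f_i$ with $i\le\tau$.*

*Proof.* Call $u$ *$s$-steep at $A$* if $|\partial_uf_i(A)|>\eta'$ for some $i\le s$. Call $A$ *$s$-reachable* if it can be obtained from $B$ by deleting elements one at a time, none of which is $s$-steep at the set from which it is deleted. An $s$-reachable set is also $(s-1)$-reachable. Every $(\tau-1)$-reachable set satisfies (3), since $mk\eta'=1$.

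Call an index $s\in[m']$ *critical* if at least one of the following holds.

- (I) At some subset of $B$, at least $a$ elements are active for $f_s$.
- (II) At some $(s-1)$-reachable set, at least $a$ elements are $s$-steep.

Let $\tau$ be the smallest critical index, or $m'$ if there is none. We claim that
$$\text{at every }(\tau-1)\text{-reachable set, fewer than }a\text{ elements are }(\tau-1)\text{-steep}.\tag{4}$$
This is trivial for $\tau=1$. For $\tau\ge2$, such a set is $(\tau-2)$-reachable and $\tau-1$ is not critical, which proves the claim.

By (4), greedy deletion from $B$ leads to a $(\tau-1)$-reachable set with fewer than $a$ elements. This gives (a) if there is no critical index, and (b) if $\tau$ satisfies (I).

In the remaining case, $\tau$ satisfies (II) and no $i\le\tau$ satisfies (I). Take a $(\tau-1)$-reachable set $A_0$, distinct elements $u_1,\dots,u_a$ and indices $i_1,\dots,i_a\le\tau$ such that $|\partial_{u_r}f_{i_r}(A_0)|>\eta'$ for every $r$. Starting from $A=A_0$, repeatedly delete an element $u\in A$ such that

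- $u$ is not one of $u_1,\dots,u_a$;
- $u$ is not $(\tau-1)$-steep at $A$;
- for every $r$, the element $u$ is inactive for $f_{i_r}$ both at $A\cup u_r$ and at $A\setminus u_r$.

The set remains $(\tau-1)$-reachable. By (4) and the failure of (I), these conditions exclude at most $a+a+2a^2$ elements. So the process ends with $|A|\le2a^2+2a$.

Each deletion changes $\partial_{u_r}f_{i_r}(A)$ by at most $2\eta$. At the end, therefore, $|\partial_{u_r}f_{i_r}(A)|>\eta'-2k\eta=\eta$ for every $r$. This is (c). □

*Proof of Lemma 2.* We attach a short list of strings to every history of the protocol. We then map each successful history to a far more likely history whose list contains $\hat x$.

**Histories.** Let $p=p_j$, and let $\nu\le1/2$ solve $2\nu(1-\nu)=p_{j-1}$. Then
$$\nu\ge p_{j-1}/2\ge p_J,\qquad 2p/\nu\le4/\lambda .$$
We may write $Y_i=Z_i\oplus Z_i'$ with independent $Z_i,Z_i'\sim\mu_\nu$.

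Modify the protocol so that each party, with probability $2^{-S}$, announces a uniformly random string instead of its message. This changes the probability in the lemma by at most $m2^{-S}$. Now every message has conditional probability at least $2^{-2S}$.

A *history of length $\tau$* is a tuple $\omega=(G;Z_1,\dots,Z_\tau;M_1,\dots,M_\tau)$, where the $M_i$ are the messages. Let $g_i(X)$ be the probability that party $i$ announces $M_i$, given $M_1,\dots,M_{i-1}$ and $G\oplus Z_i=X$. This probability is over $Z_i'$ and the private coins. The function $g_i$ depends on $\omega$ only through the messages, and it has the form required by Lemma 3. The probability of the history is
$$P(\omega)=\mu_p(G)\prod_{i\le\tau}\mu_\nu(Z_i)\,g_i(G\oplus Z_i).\tag{5}$$

**Lists.** Let $W(\omega)$ be the set of $u\in U$ such that
$$|\ln g_i(G\oplus Z_i\oplus u)-\ln g_i(G\oplus Z_i)|>\eta\quad\text{for some }i\le\tau .$$
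By Lemma 3 and (2),
$$|W(\omega)|\le\frac{4mS}{(\nu\eta)^2}\le\frac{36\,m^3k^4S}{\nu^2}\le N^{1-5\delta/8+o(1)}\le Q.$$
Let $\Lambda(\omega)$ consist of all $x$ with $|c_x\cap W(\omega)|\ge a$, together with $\hat x$ if $\tau=m'$. By Lemma 1, $|\Lambda(\omega)|\le Q$.

**Changing a history.** Consider a complete history with $|c_{\hat x}\cap G|\ge k$, and choose a $k$-element set $B\subseteq c_{\hat x}\cap G$. Apply Lemma 4 to the functions
$$f_i(A)=\ln g_i\big(((G\setminus B)\cup A)\oplus Z_i\big).$$
This yields $\tau$ and $A$, and also $A'$ in case (b). In cases (a) and (c), put $A'=A$. Let $\omega$ be the history truncated to length $\tau$, and define
$$\omega'=\big((G\setminus B)\cup A;\ Z_1,\dots,Z_{\tau-1},\,Z_\tau\oplus A\oplus A';\ M_1,\dots,M_\tau\big).\tag{6}$$
In $\omega'$, the argument of $g_i$ corresponds to $A$ for $i<\tau$, and to $A'$ for $i=\tau$.

We have $\hat x\in\Lambda(\omega')$. In case (a), this holds because the last message is unchanged. In cases (b) and (c), the $a$ active elements lie in $c_{\hat x}\cap W(\omega')$.

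Next we compare the factors of (5) for $\omega$ and $\omega'$.

- The ratio of the factors $\mu_p$ is $(p/(1-p))^{k-|A|}\le(2p)^{k-|A|}$.
- The ratio of the products over $i<\tau$ is less than 3, by (3).
- The ratio of the factors $\mu_\nu$ at index $\tau$ is at most $\nu^{-|A\oplus A'|}$.
- The ratio of the factors $g_\tau$ is at most $\nu^{-(k-|A'|)}$, by Lemma 3.

In cases (a) and (c), we have $|A\oplus A'|+k-|A'|=k-|A|$. In case (b), this quantity is at most $k+|A|\le k-|A|+2a$. In all cases $|A|\le k/2$ by (2). Hence
$$\frac{P(\omega)}{P(\omega')}\le3\left(\frac{2p}\nu\right)^{k-|A|}\nu^{-2a}\le\theta,\qquad\text{where }\ \theta=3\left(\frac4\lambda\right)^{k/2}p_J^{-2a}.$$

**Counting.** Fix $\tau$, a string $x$, a $k$-element set $B\subseteq c_x$, and $A,A'\subseteq B$. The map (6) is injective on the histories of length $\tau$ with $B\subseteq G$. So those among them that satisfy $x\in\Lambda(\omega')$ and $P(\omega)\le\theta P(\omega')$ have total probability at most $\theta\Pr[x\in\Lambda_\tau]$. Here $\Lambda_\tau$ is the list of a random history of length $\tau$.

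We have shown that these events cover the event in the lemma. For each $x$, the number of triples $(B,A,A')$ is at most $\binom Lk4^k\le(4eJ)^k$. Also $\sum_x\Pr[x\in\Lambda_\tau]\le Q$ for each $\tau$. The probability in the lemma is therefore at most
$$m2^{-S}+mQ(4eJ)^k\theta=m2^{-S}+3mQ\left(\frac{8eJ}{\sqrt\lambda}\right)^kp_J^{-2a}.$$
For large $N$ we have $8eJ/\sqrt\lambda\le\lambda^{-1/4}$, and $\lambda^{-k/4}\le N^{-4}$ by the choice of $k$. Since $mQ\le N$ and $p_J^{-2a}=N^{o(1)}$, the bound is at most $1/N$. □

### 3.4 Main Result

We now combine the scales.

**Theorem 2.** *Let the sets $H_t$ be generated by MultiScale.*

1. *Every $S$-bit algorithm satisfies $\Pr[c_{x_t}\subseteq H_t]=o(1)$.*
2. *There is a string $x^*$, determined by $G_J$, with $\mathbb E\,|c_{x^*}\setminus H_t|=o(1)$.*

*The bounds are uniform over algorithms and over $t\le m^J$.*

*Proof.* Fix the algorithm's random string, a trial $t$ and a scale $j\in[J]$. The trial lies in an interval of $m^j$ trials during which $G_j$ is constant. Condition on all sets drawn before this interval and on the current $G_{j+1},\dots,G_J$. This fixes the state at the start of the interval. It reveals nothing about the sets of scale at most $j$ that are used inside the interval.

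Divide the interval into $m$ parts of length $m^{j-1}$. Give party $i$ the value of $G_j\oplus G_{j-1}$ in the $i$-th part. By drawing the sets of scales below $j-1$ privately, it can simulate the algorithm throughout that part and announce the final state. The party whose part contains $t$ announces $x_t$ instead, which is possible because $h\le S$, and the protocol ends there. Lemma 2 gives
$$\Pr[\,|c_{x_t}\cap G_j|\ge k\,]\le1/N.$$

The set $G_0$ of trial $t$ is independent of $x_t$, so it meets $c_{x_t}$ with probability at most $Lp_0$. Thus, except with probability $J/N+L\lambda^{-2}=o(1)$, the union $G_0\cup\dots\cup G_J$ contains at most $J(k-1)<L$ elements of $c_{x_t}$. This union contains $H_t$, which proves the first statement.

Let $x^*$ be the first string with $c_{x^*}\subseteq G_J$, or a fixed string if there is none. An element of $G_J$ is missing from $H_t$ only if it lies in some $G_j$ with $j<J$. By Lemma 1,
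$$\mathbb E\,|c_{x^*}\setminus H_t|\le L\Big(\frac4N+\sum_{j<J}p_j\Big)=o(1).\qquad\square$$

In *online linear optimization* over $K\subseteq\{0,1\}^d$, the player chooses a vector in $K$ and pays its inner product with a loss vector, which is then revealed.

**Corollary 3.** *Fix $\varepsilon\in(0,1)$. For all large $d$ and every integer $1\le J\le(\log d)^{1/6}$, there is a set $K\subseteq\{0,1\}^d$ of $d^{O(J^2)}$ vectors, each with at most $J\log d$ ones, with the following property. For every $T\le d^{\varepsilon J/20}$, every algorithm with at most $d^{1-\varepsilon}$ bits has expected regret at least $(1-o(1))T$ on some fixed sequence of loss vectors in $\{0,1\}^d$.*

*Proof.* Take $\delta=\varepsilon/2$, and let $N$ be the largest power of 4 not exceeding $d/(\log d)^2$. Then $J\le\lambda^{1/5}$, $|U|\le d$, $d^{1-\varepsilon}\le S$ and $m\ge d^{\varepsilon/20}$. Let $K$ consist of the indicator vectors of the codewords, padded with zeros. Let the loss vector at trial $t$ be the indicator of $U\setminus H_t$.

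By Theorem 2, the expected loss per trial is at least $1-o(1)$ for the player and is $o(1)$ for $c_{x^*}$. Averaging over MultiScale yields a fixed sequence. □

For comparison, $O(d\log T)$ bits store the cumulative loss vector, and exponential weights [2] then give regret $\sqrt T\,\mathrm{polylog}\,d$ on these sets. Some limit on the horizon is necessary in Corollary 3, because the algorithm of [10] has regret $\tilde O(\sqrt{|K|T})$ in polylogarithmic memory.

## 4. Lower Bound for Permutations

In this section we reduce the guessing problem to weighted scheduling. The player may choose any permutation, so the losses themselves must enforce the code. We first represent codewords by independent sets in a graph with about $\sqrt N$ vertices, in which elements of $U$ become *pairs* of vertices. This is the source of the exponent 2.

**Lemma 5.** *There are a graph $F$ on a set $V$ of $\sqrt N\lambda^{O(1)}$ vertices, an integer $\gamma$, and a pair of vertices $e_u$ for each $u\in U$, with the following properties.*

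1. *Every independent set has at most $\gamma$ vertices. Those with exactly $\gamma$ vertices are in bijection with the strings $x\in\{0,1\}^h$.*
2. *The independent set $I_x$ corresponding to $x$ contains the pair $e_u$ if and only if $u\in c_x$.*

*Proof.* Take the circuit of Lemma 1. By adding copy gates, we may assume that its output wires are distinct. We form the following *groups* of wires.

- Each input wire forms a group.
- Each gate gives two groups. We split its inputs into two sets of at most $\lambda/2$ wires and add its output wire to the second set.
- Each of the $L$ output symbols gives two groups, namely its first and its last $\lambda/2$ wires.

Groups of different origin are regarded as different. Let $\gamma=\lambda^{O(1)}$ be their number. A vertex is a group together with an assignment of bits to its wires, so each group has at most $2\sqrt N$ vertices. Join two vertices if they disagree on a common wire, or if they come from the two groups of one gate and together violate that gate.

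The vertices of each group form a clique. An independent set of size $\gamma$ thus has one vertex in each group, and it is the same thing as an evaluation of the circuit on some input $x$. For $u=(r,y)$, let $e_u$ be the two vertices that spell $y$ in the groups of the $r$-th output symbol. Both properties follow. □

Let $F_t$ be $F$ with the additional edges $e_u$, $u\in U\setminus H_t$. We encode $F_t$ by pairwise costs, as in Karp's reduction from vertex cover to feedback arc set [8]. Each vertex $v$ gives two jobs, $v^-$ and $v^+$. Define a matrix $C_t$ by
$$C_t(v^+,v^-)=\tfrac12\quad(v\in V),\qquad C_t(v^-,y^+)=C_t(y^-,v^+)=1\quad(\{v,y\}\text{ an edge of }F_t).$$
All other entries are zero, including those of any dummy jobs that we add. Let $\mathrm{cost}_t(\sigma)$ be the sum of $C_t(i,j)$ over all pairs such that $i$ precedes $j$ in $\sigma$. Put $b=(|V|-\gamma)/2$.

**Lemma 6.** *There are maps $\sigma\mapsto x(\sigma)$ and $x\mapsto\sigma_x$, not depending on $H_t$, such that*

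1. *$\mathrm{cost}_t(\sigma)\ge b$ always, and $\mathrm{cost}_t(\sigma)\ge b+\frac12$ unless $c_{x(\sigma)}\subseteq H_t$;*
2. *$\mathrm{cost}_t(\sigma_x)\le b+2|c_x\setminus H_t|$.*

*Proof.* Given $\sigma$, let $I$ be the set of vertices $v$ such that $v^-$ precedes $v^+$. Put $x(\sigma)=x$ if $I=I_x$, and let $x(\sigma)$ be a fixed string if there is no such $x$.

Let $z$ be the number of edges of $F_t$ inside $I$. For each such edge $\{v,y\}$, at least one of its two entries is paid. Otherwise each job in the sequence $v^-,v^+,y^-,y^+,v^-$ would precede the next. Therefore
$$\mathrm{cost}_t(\sigma)\ge\frac{|V|-|I|}2+z=b+\frac{\gamma-|I|}2+z.$$
Removing one endpoint of each of these edges leaves an independent set, so $|I|\le\gamma+z$. The cost is thus at least $b+z/2$. It can be less than $b+\frac12$ only if $z=0$ and $|I|=\gamma$. In that case $I=I_x$ for some $x$, and $c_x\subseteq H_t$ by Lemma 5.

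For the second statement, let $\sigma_x$ run the following jobs in order:

- the jobs $v^+$ with $v\notin I_x$;
- the pairs $v^-,v^+$ with $v\in I_x$;
- the jobs $v^-$ with $v\notin I_x$, and then any dummy jobs.

The entries equal to $\frac12$ contribute exactly $b$. An edge with an endpoint outside $I_x$ contributes nothing. The edges of $F_t$ inside $I_x$ are the pairs $e_u$ with $u\in c_x\setminus H_t$, and each contributes at most 2. □

We can now prove the lower bound. It also covers *online rank aggregation* [18], in which the adversary reveals a permutation and the player pays the number of pairs that the two permutations order differently.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. Let $n$ be sufficiently large and let $T\le n^{(\log n)^{1/6}}$. For every algorithm with at most $n^{2-\varepsilon}$ bits, there is a fixed sequence of $T$ trials on which its expected regret is at least*

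1. *$T/(3n)$ in weighted scheduling, even with processing times in $\{0,1\}$ and weights in $\{0,\frac12,1\}$;*
2. *$T/(3n^2)$ in online rank aggregation.*

*Proof.* Let $\delta=\varepsilon/4$, let $N$ be the largest power of 4 not exceeding $n^{2-\varepsilon/2}$, and let $J=\lfloor\lambda^{1/5}\rfloor$. For large $n$,
$$n^{2-\varepsilon}\le S,\qquad2|V|\le n,\qquad T\le N^{\varepsilon J/32}\le m^J.$$
Add dummy jobs to bring the number of jobs to $n$, and generate the matrices $C_t$ by MultiScale.

For weighted scheduling, the adversary picks a uniformly random job $i$, independently at each trial. It lets $\boldsymbol\ell_t$ be the $i$-th unit vector and $\boldsymbol w_t$ the $i$-th row of $C_t$. Since $C_t$ has zero diagonal, the expected loss of any $\sigma$, given $C_t$, is $\mathrm{cost}_t(\sigma)/n$.

An algorithm for the guessing problem can carry out this sampling with its random string, simulate the scheduler, and predict $x(\sigma_t)$. It uses at most $S$ bits. So Theorem 2 and Lemma 6 give, for every $t$,
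$$\mathbb E\big[\mathrm{cost}_t(\sigma_t)-\mathrm{cost}_t(\sigma_{x^*})\big]\ge\tfrac12-o(1)\ge\tfrac13.\tag{7}$$
The job sampled at trial $t$ is independent of $(\sigma_t,x^*,C_t)$. Hence the expected regret is at least $T/(3n)$. The sequence is generated independently of the algorithm's random string, so some fixed sequence attains this bound.

For rank aggregation we use McGarvey's construction [9]. Pick a uniformly random ordered pair $(i,j)$ of distinct jobs. Place the two jobs next to each other, with $j$ first with probability $(1+C_t(i,j))/2$. Then toss a fair coin to put the other jobs either after them in increasing order or before them in decreasing order. Every other pair is ordered each way with probability $\frac12$.

The expected loss of $\sigma$, given $C_t$, is therefore $\mathrm{cost}_t(\sigma)/(n(n-1))$ plus a term that does not depend on $\sigma$. Inequality (7) holds by the same simulation, and the second bound follows. □

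**Corollary 5.** *Fix $C,c,\varepsilon>0$ and let $T=n^{\lceil(C+2)/c\rceil}$. For large $n$, a weighted scheduling algorithm whose expected regret is at most $n^CT^{1-c}$ on every sequence of $T$ trials uses more than $n^{2-\varepsilon}$ bits. Conversely, for every $T\ge2$, expected regret $O(n^{5/2}\sqrt{T\log n})$ is attainable with $O(n^2\log T)$ bits and unrestricted running time.*

*Proof.* The first statement follows from Theorem 4, since $T^c\ge n^{C+2}>3n^{C+1}$.

For the second, round each product $\ell_{t,i}w_{t,j}$ down to a multiple of $1/T$ and store the $n^2$ cumulative sums. They determine the rounded cumulative loss of every permutation. Exponential weights [2] over $n!$ experts with losses in $[0,n^2]$ have expected regret $O(n^2\sqrt{T\ln n!})$. Rounding adds $O(n^2)$. □

If either the weights or the processing times are fixed and known, then $n$ cumulative sums determine all cumulative losses, and $O(n\log T)$ bits give the same regret. So the lower bound requires both to change.

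## 5. Conclusion

We have shown that the linear space bound for prediction over the permutahedron does not survive the introduction of changing weights. Regret $\mathrm{poly}(n)\sqrt T$ then requires $n^{2-o(1)}$ bits, even against an oblivious adversary. The same argument separates combinatorial prediction from prediction with experts, where small memory costs only a polynomial factor.

Two questions remain open. The first is whether regret $T/\mathrm{poly}(n)$ can be forced for exponentially many trials, since our proof reaches only a quasi-polynomial horizon. The second is whether the assignment losses of PermELearn [6], which our reduction does not cover, admit regret $\mathrm{poly}(n)\sqrt T$ in subquadratic memory.
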